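\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}

\title{Meets and Joins of Near-Optimal Stable Matchings:\\
A Tight Bound via Random Walks across Ideal Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum weight stable matchings are closed under meet and join. The $\eps$-optimal ones, whose weight is within an additive $\eps$ of the maximum, need not be. We determine, up to a constant factor, how much weight can be lost by closing them under these operations. For $n\ge2$ boys and $n$ girls with strict, complete preferences and arbitrary weights on pairs, we prove:
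\begin{itemize}
\item Every matching in the sublattice generated by the $\eps$-optimal stable matchings is $8n\log_2(4n)\,\eps$-optimal. A poset representing this sublattice can be found by a combinatorial polynomial time algorithm.
\item Let $2\le r\le n$. If every $r$ pairs of a stable matching $M$ occur together in some $\eps$-optimal stable matching, then $M$ is $O(\frac nr\log\frac{2n}r)\,\eps$-optimal.
\item Both bounds are tight up to a constant factor once $n$, respectively $n/r$, exceeds an absolute constant. This holds even for the egalitarian objective.
\end{itemize}
The upper bounds follow from corresponding theorems about ideal cuts in an arbitrary weighted DAG, with the width of the DAG in the role of $n$.
\end{abstract}

\section{Introduction}

The stable matchings of Gale and Shapley \cite{GS62} form a distributive lattice, and much of their algorithmic theory rests on representing this lattice by the small poset of rotations \cite{GI89}. Mai and Vazirani \cite{MV18} showed that this picture survives optimization. By a reduction to maximum weight ideal cuts in a DAG, they proved that the maximum weight stable matchings form a sublattice, and they represented it by a poset of \emph{meta-rotations}. One can then optimize a second objective among the optima of the first.

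Weights are often only estimates, and a matching that misses the optimum by a small amount $\eps$ may be just as acceptable. Such matchings need not form a sublattice. Any representation by meta-rotations that includes all of them must therefore include the whole sublattice they generate. We ask:
\begin{quote}
\emph{How far from optimal can a stable matching be, if it is obtained from $\eps$-optimal ones by repeatedly taking meets and joins?}
\end{quote}
Losses add up over $n/2$ independent markets with two boys and two girls each, so the answer is $\Omega(n)\,\eps$. The uncrossing argument that proves the sublattice property gives $O(n^2)\,\eps$. We show that neither bound is the truth: the answer is $\Theta(n\log n)\,\eps$.

The upper bound is also a local-to-global statement. If every two pairs of a stable matching occur together in an $\eps$-optimal stable matching, then the matching is $O(n\log n)\,\eps$-optimal. No bound holds when only single pairs are inspected. We find the full trade-off for $r\ge2$ pairs.

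\subsection{Problem definitions}

An instance consists of $n\ge 2$ boys and $n$ girls with strict, complete preference lists, and a rational weight $w_{bg}$ for every pair. The \emph{loss} $\ell(M)$ of a stable matching $M$ is the maximum weight of a stable matching minus the weight of $M$. For $\eps\ge0$, we call $M$ \emph{$\eps$-optimal} if $\ell(M)\le\eps$. We write $\Lc_\eps$ for the smallest sublattice containing all $\eps$-optimal stable matchings. A stable matching is \emph{$(r,\eps)$-extendable} if every set of at most $r$ of its pairs is contained in an $\eps$-optimal stable matching. The \emph{egalitarian} weights are $w_{bg}=-\mathrm{rank}_b(g)-\mathrm{rank}_g(b)$.

Let $G=(V,E)$ be a DAG with source $s$ and sink $t\neq s$, in which every vertex lies on an $s$-$t$ path. Its edges have rational weights $w_e$ of either sign. An \emph{ideal} is a set $X\subseteq V$ that contains $s$, does not contain $t$, and is entered by no edge. The set $\delta(X)$ of edges leaving $X$ is an \emph{ideal cut}. The loss of $X$ is
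\[ \ell(X)=\max_{Y\text{ ideal}} w(\delta(Y))-w(\delta(X)), \]
and $X$ is $\eps$-optimal if $\ell(X)\le\eps$. We say that $X$ \emph{separates $U$ from $U'$} if $U\subseteq X$ and $U'\cap X=\emptyset$. An ideal $S$ is \emph{$(r,\eps)$-separable} if for all $U\subseteq S$ and $U'\subseteq V\setminus S$ of size at most $r$, some $\eps$-optimal ideal separates $U$ from $U'$.

We write $u\preceq v$ if $G$ has a path, possibly empty, from $u$ to $v$. The \emph{width} of $G$ is the size of a largest antichain of this order. All logarithms are to base $2$.

\subsection{Overview of results and technical ideas}

We first treat a DAG of width at most $k$. The lattice generated by its $\eps$-optimal ideals consists of the $(1,\eps)$-separable ideals (Lemma~\ref{lem:generated}). We show that each of them has loss at most $16k\log(8k)\,\eps$, however many vertices the DAG has (Theorem~\ref{thm:lattice}).

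By flow duality, the loss of an ideal $S$ is the total of certain nonnegative slacks on the edges of $\delta(S)$. We cover each side of the cut by $k$ chains and send a random walker down every chain. On meeting an edge of the cut, a walker crosses it with probability proportional to its slack. The mean number $J$ of crossings is then proportional to $\ell(S)/(k\eps)$. On the other hand, a walk between given points on opposite sides must pass through a cheap cut. This gives a quadratic recurrence for the exponential moment of $J$ (Lemma~\ref{lem:moment}), from which $\Ex\, 2^J\le 8k$. Jensen's inequality finishes the proof.

For $(r,\eps)$-separable ideals with $r\le k$, we improve the factor to $O(\frac kr\log\frac{2k}r)$ (Theorem~\ref{thm:rcut}). We first adjust the slacks so that any two vertices on opposite sides are separated at cost $O(\eps/r)$. The moment bound then says that the walk spreads out exponentially fast. A second moment argument shows that, if $\ell(S)$ were too large, $r$ random vertices on each side could not always be separated cheaply.

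The rotation poset has width at most $n/2$, so these results pass to stable matchings (Theorems~\ref{thm:main} and~\ref{thm:rmatch}). For the lower bounds (Theorem~\ref{thm:lower}), we take many small markets whose rotation posets are butterfly networks of logarithmic depth, and join them by random precedence relations. Finally, we apply the upper bound to bi-objective stable matching with a tolerance on the first objective (Proposition~\ref{prop:bi}).

\subsection{Related results}

Irving, Leather and Gusfield \cite{ILG87} used rotations and network flow to find an egalitarian stable matching. The description of all optima in \cite{MV18}, which is the case $\eps=0$ of our question, follows the method of Picard and Queyranne \cite{PQ80} for minimum cuts. Fleiner, Frank and Kir\'aly \cite{FFK24} obtain such a description without rotations. Faenza, Foussoul and He \cite{FFH25} extend the sublattice property to objectives representable by minimum cuts. These results describe exact optima. Near-minimum cuts of an undirected graph have a compact representation \cite{BG08}, but that theory concerns global cuts and does not address lattice operations.

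We know of no earlier treatment of the case $\eps>0$, and the standard argument gives only a quadratic bound. Since $\ell(X\cup Y)+\ell(X\cap Y)=\ell(X)+\ell(Y)$, loss is subadditive under both operations. Every generated ideal is a union of at most $k$ intersections of at most $k$ generators, and so has loss at most $k^2\eps$. For minimum $s$-$t$ cuts in general digraphs, a quadratic loss does occur. Take isolated vertices $s,t$ and all unit capacity arcs from a $k$-set $U$ to a disjoint $k$-set $U'$. The sets $\{s,u\}\cup(U'\setminus\{v\})$, for $u\in U$ and $v\in U'$, have cut capacity $1$. They generate $\{s\}\cup U$, which has capacity $k^2$.

Some of our ingredients are borrowed. The description of a sublattice by a preorder is due to Birkhoff \cite{Bir37}, and is developed for stable matchings in \cite{GMRV} under the name of compression. Minimizing over the sets that contain one element and avoid another is a standard device; see \cite{GR95}. Thus what is new about $\Lc_\eps$ is the bound on its loss, and its computation is routine. Our walkers are a randomized relative of the pedestrians in Friedgut's proof \cite{Win08} of the Graham--Kleitman theorem on increasing trails \cite{GK73}. The lower bound uses preference lists defined by addition in $\mathbb Z_2^T$, as in the instances of Irving and Leather \cite{IL86}, and the usual way of forcing one rotation to precede another by a potential blocking pair \cite{GI89}.

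\section{Preliminaries}

\subsection{The loss of an ideal as a cut capacity}

We use the duality theorem of \cite[Section 4.2]{MV18}. There is a vector $f\in\mathbb R^E$ with $f\ge w$ that satisfies flow conservation at all vertices other than $s$ and $t$, and whose value as an $s$-$t$ flow equals the maximum weight of an ideal cut. It can be found combinatorially in polynomial time. No edge enters an ideal $X$, so $f(\delta(X))$ equals the value of $f$. Taking $c=f-w$ gives:

\begin{lemma}\label{lem:slack}
One can compute a vector $c\ge0$ such that $\ell(X)=c(\delta(X))$ for every ideal $X$.
\end{lemma}

For any $c\in\mathbb R^E_{\ge0}$, let $N(c)$ be the network that has, for each edge $uv\in E$, an arc $uv$ of capacity $c_{uv}$ and an arc $vu$ of infinite capacity. The nonempty proper subsets of $V$ with finite cut capacity are exactly the ideals. Hence the maximum flow from $u$ to $v$ in $N(c)$ equals the minimum of $c(\delta(X))$ over the ideals $X$ separating $u$ from $v$. It is infinite if there is no such ideal.

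\subsection{Rotations and the reduction to ideal cuts}\label{sec:rot}

The meet of two stable matchings gives each boy the better of his two partners, and the join gives him the worse. Let $M_0$ and $M_z$ be the boy-optimal and girl-optimal stable matchings. A \emph{rotation} is a cyclic sequence of at least two matched pairs whose \emph{elimination}, in which each boy takes the girl of the next pair, leads from a stable matching to an immediate successor in the lattice. We need the following facts \cite[Chapters 2 and 3]{GI89}.
\begin{enumerate}
\item[(R1)] The rotations form a poset $\Pi$ with $O(n^2)$ elements, computable in polynomial time. Eliminating the rotations of a downward closed set, starting from $M_0$, defines a bijection from closed sets to stable matchings. It takes union to join and intersection to meet.
\item[(R2)] The rotations that move a given boy form a chain of $\Pi$, and each moves him down his list. In particular, his partner determines which of them have been eliminated.
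\item[(R3)] Along a maximal chain of stable matchings from $M_0$ to $M_z$, each step eliminates one rotation, and every rotation is eliminated exactly once.
\end{enumerate}

The reduction of \cite[Section 5.1]{MV18} adds $s$ and $t$ to $\Pi$ as least and greatest elements and puts weights on the edges of the resulting DAG $G$. (If $\Pi$ is empty, we take the single edge $st$.) Ideals $X$ of $G$ correspond to stable matchings $M_X$ by (R1), and the weights of $\delta(X)$ and $M_X$ differ by a constant. Hence $\ell(X)=\ell(M_X)$. By (R2), incomparable rotations move disjoint sets of boys, so $G$ has width at most $\lfloor n/2\rfloor$.

\section{Near-Optimal Ideal Cuts: The Generated Lattice}

In this section and the next, $k$ is an integer and $G$ is a weighted DAG of width at most $k$.

\subsection{A description by pairs of vertices}

Write $u\Rightarrow v$ if every $\eps$-optimal ideal that contains $u$ also contains $v$. This is a preorder, and $v\preceq u$ implies $u\Rightarrow v$. By definition, an ideal is $(1,\eps)$-separable if and only if it is closed under $\Rightarrow$.

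\begin{lemma}\label{lem:generated}
An ideal can be obtained from $\eps$-optimal ideals by unions and intersections if and only if it is $(1,\eps)$-separable.
\end{lemma}

\begin{proof}
The $\eps$-optimal ideals are closed under $\Rightarrow$, and this property is preserved by union and intersection. Conversely, suppose that for all $u\in S$ and $v\notin S$ an $\eps$-optimal ideal $X_{uv}$ separates $u$ from $v$. Then $S=\bigcup_{u\in S}\bigcap_{v\notin S}X_{uv}$.
\end{proof}

\subsection{A random walk across the cut}\label{sec:walk}

Fix an ideal $S$, a vector $c\in\mathbb R^E_{\ge0}$ and a number $\kappa>0$ such that
\begin{equation}\label{eq:star}
\text{for all $u\in S$ and $v\notin S$, some ideal $X$ with $c(\delta(X))\le\kappa$ separates $u$ from $v$.}
\end{equation}
Put
\[ F=\delta(S),\qquad p_e=\frac{c_e}{16\kappa}\quad(e\in F),\qquad \mu=\sum_{e\in F}p_e . \]
Applying \eqref{eq:star} to the two vertices of $e$ shows that $p_e\le1/16$.

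Give each edge $e\in F$ two formal \emph{ends}: an \emph{inner} end $a_e$ located at its tail and an \emph{outer} end $b_e$ located at its head. Different edges have different ends, even if they share a vertex. If $z$ is an end of $e$, then $\bar z$ is the other end, $v(z)$ is the vertex where $z$ is located, and $p_z=p_e$.

By Dilworth's theorem, each of $S$ and $V\setminus S$ can be partitioned into $k$ chains, some possibly empty. For each chain, list the ends located at its vertices from top to bottom, in decreasing order of $\preceq$, breaking ties arbitrarily. We call this list a \emph{track}. There are $k$ inner and $k$ outer tracks. A track with $d$ ends has $d+1$ \emph{gaps}: one between every two consecutive ends, a top gap and a bottom gap, the last two coinciding if $d=0$. The gaps directly above and below an end $z$ are denoted $z^+$ and $z^-$.

A walker moves among the gaps. From $z^+$, she \emph{passes} to $z^-$ with probability $1-p_z$ and \emph{crosses} to $\bar z^{\,-}$ with probability $p_z$. In the second case we say that she \emph{lands at} $\bar z$. A crossing is \emph{forward} if it lands at an outer end. At a bottom gap she stops.

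A \emph{walk} is a finite sequence of such steps. It may be empty, may repeat gaps, and need not finish at a bottom gap. Its probability is the product of the probabilities of its steps. Let $q_j(x,x')$ be the total probability of the walks from gap $x$ to gap $x'$ with exactly $j$ crossings.

\begin{lemma}\label{lem:uniform}
Release one walker from the top gap of each track. All $2k$ walkers stop almost surely, and the expected total number of visits to each gap is $1$. Consequently, the expected total number of landings at an end $z$ is $p_z$.
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix, with zero rows at the bottom gaps. From every gap, a walker reaches the bottom of her track without crossing with positive probability. So the walkers stop almost surely, and $\sum_{i\ge0}P^i=(I-P)^{-1}$.

The column of a top gap is zero. The column of $z^-$ has the entry $1-p_z$ in row $z^+$ and the entry $p_z$ in row $\bar z^{\,+}$, so it sums to $1$. Therefore $\mathbf 1^{\mathsf T}(I-P)=\tau^{\mathsf T}$, where $\tau$ is the indicator vector of the top gaps. The vector of expected visits is $\tau^{\mathsf T}(I-P)^{-1}=\mathbf 1^{\mathsf T}$.
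\end{proof}

\begin{lemma}\label{lem:cross}
Let $y$ be an inner end and $z$ an outer end, and let $X$ be an ideal separating $v(y)$ from $v(z)$. Every walk from $y^+$ or $y^-$ to $z^+$ or $z^-$ makes a forward crossing of an edge of $F\cap\delta(X)$.
\end{lemma}

\begin{proof}
Write down $v(y)$. Then, for each step, write down the vertex of the end passed, or the two vertices of the edge crossed in the order of crossing. Finish with $v(z)$. Each vertex in this sequence is $\preceq$ the previous one, except within a forward crossing. Since $X$ is downward closed, the sequence can leave $X$ only within a forward crossing. It starts in $X$ and finishes outside.
\end{proof}

The next lemma is the heart of the argument. Condition \eqref{eq:star} provides cheap cuts only from the inner side to the outer side, and walks between gaps on the same side need not meet any cheap cut. We control those walks by averaging along a track.

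\begin{lemma}\label{lem:moment}
For all gaps $x$ and $x'$, we have $\sum_{j\ge0}2^jq_j(x,x')\le4$.
\end{lemma}

\begin{proof}
Let $Z_h(x,x')=\sum_{j\le h}2^jq_j(x,x')$. We prove by induction on $h$ that
\[
Z_h(x,x')\le
\begin{cases}
1/2&\text{if $x$ is inner and $x'$ is outer,}\\
2&\text{if both are inner or both are outer,}\\
4&\text{if $x$ is outer and $x'$ is inner.}
\end{cases}
\]
This holds for $h=0$, since $q_0\le 1$ and $q_0$ vanishes between different tracks. Let $h\ge1$. For any gaps $x$ and $x'$,
\begin{equation}\label{eq:tele}
\sum_z q_0(x,z^+)\,p_z\le1\qquad\text{and}\qquad\sum_z p_z\,q_0(z^-,x')\le1 .
\end{equation}
Indeed, each sum telescopes to $1-\prod_z(1-p_z)$. The product is over the ends below $x$ in the first case, and over the ends above $x'$ in the second.

\begin{itemize}
\item \textbf{Case 1,} $x$ is inner and $x'$ is outer. If either track is empty, there is no walk. Otherwise, choose ends $y$ and $z$ adjacent to $x$ and $x'$, and let $X$ be the ideal given by \eqref{eq:star} for $v(y)$ and $v(z)$. Split each walk at a crossing provided by Lemma~\ref{lem:cross}. The first part joins two inner gaps, the second joins two outer gaps, and each has at most $h-1$ crossings. Hence
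\[
Z_h(x,x')\le\sum_{e\in F\cap\delta(X)}Z_{h-1}(x,a_e^+)\cdot2p_e\cdot Z_{h-1}(b_e^-,x')\le 8\cdot\frac{\kappa}{16\kappa}=\frac12 .
\]

\item \textbf{Case 2,} both gaps are inner. The walks without crossings contribute at most $1$. Split every other walk at its last crossing, which starts at an outer gap. By \eqref{eq:tele},
\[
Z_h(x,x')\le1+\sum_{z\text{ inner}} Z_{h-1}(x,\bar z^{\,+})\cdot 2p_z\cdot q_0(z^-,x')\le1+\tfrac12\cdot2=2 .
\]

\item \textbf{Case 3,} $x$ is outer. Splitting at the first crossing gives
\[
Z_h(x,x')= q_0(x,x')+\sum_{z\text{ outer}} q_0(x,z^+)\cdot2p_z\cdot Z_{h-1}(\bar z^{\,-},x').
\]
By \eqref{eq:tele}, this is at most $1+2\cdot\frac12=2$ if $x'$ is outer, and at most $0+2\cdot2=4$ if $x'$ is inner.\qedhere
\end{itemize}
\end{proof}

\subsection{The loss in the generated lattice}

Lemmas~\ref{lem:uniform} and~\ref{lem:moment} give:

\begin{theorem}\label{thm:lattice}
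In a DAG of width at most $k$, every ideal obtained from $\eps$-optimal ideals by unions and intersections has loss at most $16k\log(8k)\,\eps$.
\end{theorem}

\begin{proof}
We may assume $\eps>0$, since the case $\eps=0$ follows by taking a limit. Let $S$ be such an ideal. By Lemma~\ref{lem:generated}, condition \eqref{eq:star} holds with $\kappa=\eps$ and the vector $c$ of Lemma~\ref{lem:slack}. Start a walker at a uniformly random top gap, and let $J$ be her number of crossings. The two lemmas give
\[
\Ex J=\frac{2\mu}{2k}=\frac{\ell(S)}{16k\eps},
\qquad
\Ex\,2^J=\frac1{2k}\sum_{x\text{ top}}\ \sum_{x'\text{ bottom}}\ \sum_{j\ge0}2^jq_j(x,x')\le8k .
\]
By Jensen's inequality, $\Ex J\le\log(8k)$.
\end{proof}

\section{Near-Optimal Ideal Cuts: Separating Larger Sets}

Throughout this section $1\le r\le k$ and $\eps>0$, the ideal $S$ is $(r,\eps)$-separable, and
\[ \kappa=600\,\eps/r . \]

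\subsection{Making every pair cheap to separate}

\begin{lemma}\label{lem:flatten}
There is a vector $c\ge0$ that satisfies \eqref{eq:star} and has $|c(\delta(X))-\ell(X)|\le\eps$ for every ideal $X$.
\end{lemma}

\begin{proof}
Start with the vector of Lemma~\ref{lem:slack}. While \eqref{eq:star} fails for some pair $u,v$, take a flow of value $\kappa$ from $u$ to $v$ in $N(c)$, and subtract from each $c_e$ the net flow along $e$, which may be negative. The vector $c$ stays nonnegative. For each ideal $X$, the round subtracts $\kappa(\mathbf 1_{u\in X}-\mathbf 1_{v\in X})$ from $c(\delta(X))$.

Suppose that $i\le r$ rounds have been performed. Some $\eps$-optimal ideal $X$ separates all the vertices $u$ used so far from all the vertices $v$. For this ideal, $0\le c(\delta(X))=\ell(X)-i\kappa$, so $i\kappa\le\eps$. As $r\kappa>\eps$, the process stops after $i<r$ rounds. It changes each $c(\delta(X))$ by at most $i\kappa\le\eps$.
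\end{proof}

\subsection{Choosing the sets at random}

We now run the walk of Section~\ref{sec:walk} with the vector $c$ of Lemma~\ref{lem:flatten}. For ends $y$ and $z$, let $Q_j(y,z)=q_j(y^-,z^+)$.

\begin{lemma}\label{lem:Q}
For all $j\ge0$ and all ends $y,z$,
\[ Q_j(y,z)\le4\cdot2^{-j},\qquad \sum_{z'} Q_j(y,z')\,p_{z'}\le1,\qquad\sum_{y'} p_{y'}\,Q_j(y',z)\le1 . \]
Moreover, for odd $h\geq 1$,
\[ \sum_{y\text{ inner}}\ \sum_{z\text{ outer}}p_y\,Q_h(y,z)\,p_z\ge\mu-2k(h+1). \]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:moment}. The sum over $z'$ is the probability that a walker starting at $y^-$ crosses at least $j+1$ times. In the experiment of Lemma~\ref{lem:uniform}, the sum over $y'$ is the expected number of visits to $z^+$ by walkers who have already crossed at least $j+1$ times. To see this, classify such a visit by the landing place of the $(j+1)$-st most recent crossing. So both sums are at most $1$.

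In the same experiment, the expected number of landings at inner ends is $\mu$. As $h$ is odd, the double sum is the expected number of these landings after which the walker crosses at least $h+1$ more times. This excludes at most $h+1$ landings of each walker.
\end{proof}

\begin{lemma}\label{lem:sample}
We have $\mu\le16k\log(32k/r)$.
\end{lemma}

\begin{proof}
Suppose not. Put $\eta=r/\mu<1$ and $h=2\lceil\log(1/\eta)\rceil+1$.

\textbf{Claim.} $\mu\ge4k(h+1)$.

Let $D=32k/r\ge32$ and $\xi=4\mu/r$, so that $\xi>2D\log D$. The function $\xi/\log\xi$ is increasing in this range and is at least $D$ at $2D\log D$. Thus $\xi\ge D\log\xi$, that is, $\mu\ge8k\log(4/\eta)$. Since $h+1\le 2\log(4/\eta)$, the claim follows.

Choose inner ends $y_1,\dots,y_r$ and outer ends $z_1,\dots,z_r$ independently, where in each draw an end $z$ of the appropriate side has probability $p_z/\mu$. Let $W=\sum_{i,i'}Q_h(y_i,z_{i'})$. By Lemma~\ref{lem:Q} and the claim,
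\begin{equation}\label{eq:first}
\Ex W\ge\eta^2\bigl(\mu-2k(h+1)\bigr)\ge\mu\eta^2/2 .
\end{equation}

For $e\in F$, define
\[
A_{j,e}=\sum_{i=1}^r Q_j(y_i,a_e),\qquad B_{j,e}=\sum_{i=1}^r Q_j(b_e,z_i),\qquad L_e=\sum_{j=0}^{h-1}A_{j,e}\,B_{h-1-j,e}.
\]
For every outcome of the draws, some $\eps$-optimal ideal $X$ separates the vertices $v(y_i)$ from the vertices $v(z_i)$. By Lemma~\ref{lem:flatten},
\[ \sum_{e\in F\cap\delta(X)}p_e\le\frac{2\eps}{16\kappa}=\frac r{4800}. \]
Splitting the walks counted by $W$ as in Lemma~\ref{lem:cross} gives $W\le\sum_{e\in F\cap\delta(X)}p_eL_e$. The Cauchy--Schwarz inequality now yields a bound that does not involve $X$:
\begin{equation}\label{eq:cs}
W^2\le\frac r{4800}\sum_{e\in F}p_eL_e^2 .
\end{equation}

It remains to estimate $\|L_e\|=(\Ex L_e^2)^{1/2}$. By Lemma~\ref{lem:Q}, $A_{j,e}$ is a sum of $r$ independent nonnegative terms, each at most $4\cdot2^{-j}$ and each with mean at most $1/\mu$. Hence $\Ex A_{j,e}^2\le\eta^2+4\eta2^{-j}$, and so $\|A_{j,e}\|\le\eta+2\sqrt\eta\,2^{-j/2}$. The same bound holds for $B_{j,e}$. The $A$'s are independent of the $B$'s, so the triangle inequality gives
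\begin{align*}
\|L_e\|&\le\sum_{j=0}^{h-1}\bigl(\eta+2\sqrt\eta\,2^{-j/2}\bigr)\bigl(\eta+2\sqrt\eta\,2^{-(h-1-j)/2}\bigr)\\
&\le h\eta^2+14\eta^{3/2}+4h\eta\,2^{-(h-1)/2}\ \le\ 5h\eta^2+14\eta^{3/2}\ \le\ 34\eta^{3/2}.
\end{align*}
Here we used $2^{-(h-1)/2}\le\eta$ and $h\sqrt\eta\le\max_{a\ge0}(2a+3)2^{-a/2}\le4$. Substituting into \eqref{eq:cs} and using $r=\mu\eta$, we get
\[ \Ex W^2\le\frac{34^2}{4800}\,\mu^2\eta^4<\frac{\mu^2\eta^4}4 . \]
This contradicts \eqref{eq:first}.
\end{proof}

By Lemma~\ref{lem:flatten}, $\ell(S)\le\eps+c(F)=\eps+16\kappa\mu$. Lemma~\ref{lem:sample} therefore gives the following, where the case $\eps=0$ is again obtained as a limit.

\begin{theorem}\label{thm:rcut}
Let $1\le r\le k$. In a DAG of width at most $k$, every $(r,\eps)$-separable ideal has loss $O(\frac kr\log\frac{2k}r)\,\eps$. The implied constant is absolute.
\end{theorem}

\section{Near-Optimal Stable Matchings}

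\subsection{The sublattice and its meta-rotations}

Let $G$ be the DAG of Section~\ref{sec:rot}. We call the equivalence classes of the preorder $\Rightarrow$ on its vertices the \emph{$\eps$-meta-rotations}. They form a poset $\Pi_\eps$, in which the class of $v$ precedes the class of $u$ if $u\Rightarrow v$.

\begin{theorem}\label{thm:main}
Every stable matching in $\Lc_\eps$ has loss at most $8n\log(4n)\,\eps$. The matchings of $\Lc_\eps$ correspond bijectively to the closed subsets of $\Pi_\eps$ that contain the class of $s$ and not the class of $t$. For rational $\eps$, there is a combinatorial polynomial time algorithm that constructs $\Pi_\eps$.
\end{theorem}

\begin{proof}
By (R1), $\Lc_\eps$ corresponds to the lattice generated by the $\eps$-optimal ideals of $G$. The first statement is Theorem~\ref{thm:lattice} with $k=\lfloor n/2\rfloor$, and the second is Lemma~\ref{lem:generated}. For the third, take $c$ from Lemma~\ref{lem:slack}. For distinct vertices, $u\Rightarrow v$ holds exactly when the maximum flow from $u$ to $v$ in $N(c)$ exceeds $\eps$. So one flow computation for each ordered pair suffices, and the same computations serve for all $\eps$.
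\end{proof}

\begin{theorem}\label{thm:rmatch}
For $2\le r\le n$, every $(r,\eps)$-extendable stable matching has loss $O(\frac nr\log\frac{2n}r)\,\eps$.
\end{theorem}

\begin{proof}
Let $M_S$ be such a matching, and let $U\subseteq S$ and $U'\subseteq V\setminus S$ have at most $\lfloor r/2\rfloor$ vertices each. For each rotation in $U\cup U'$, pick a boy that it moves. Some $\eps$-optimal $M_X$ gives these boys the same partners as $M_S$ does. By (R2), $X$ agrees with $S$ on the rotations of $U\cup U'$, and it also agrees on $s$ and $t$. Hence $S$ is $(\lfloor r/2\rfloor,\eps)$-separable. Apply Theorem~\ref{thm:rcut} with $k=\lfloor n/2\rfloor$.
\end{proof}

\subsection{Instances on which the bounds are tight}

Let $r\ge1$ and $n\ge2^{12}r$ be integers, and put
\[
T=\Bigl\lfloor\frac1{12}\log\frac nr\Bigr\rfloor\ge1,\qquad
\gamma=\Bigl\lfloor\frac{n-2T}{2T\,2^T}\Bigr\rfloor,\qquad K=\gamma\,2^{T-1}.
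\]
Since $n\ge2^{12T}r$, we have $4TK\ge n-2T-2T2^T\ge n/2$. Therefore
\begin{equation}\label{eq:K}
K\ge \frac n{8T}\ge2^{9T}r .
\end{equation}
We build an instance in four steps.

\begin{enumerate}
\item \textbf{Blocks.} A block has $2^T$ boys and $2^T$ girls, each indexed by $\mathbb Z_2^T$. Let $\mathbf e_1,\dots,\mathbf e_T$ be the unit vectors, and let $\sigma_i=\mathbf e_1+\dots+\mathbf e_i$, with $\sigma_0=0$. For $0\le i\le T$, boy $x$ and girl $x+\sigma_i$ form a pair of \emph{level} $i$. Each boy lists his $T+1$ partners by increasing level, best first. Each girl lists hers by decreasing level.

For $1\le i\le T$, the boys $x$ and $x+\mathbf e_i$ can move from level $i-1$ to level $i$ by exchanging partners. We call this exchange a \emph{swap} of \emph{layer} $i$. Every agent of the block takes part in exactly one swap of each layer.

\item \textbf{Links.} Take $T\gamma$ \emph{inner} blocks and $T\gamma$ \emph{outer} blocks. Divide each kind into $T$ classes of $\gamma$ blocks, indexed by $\mathbb Z_T$. A class has $K$ swaps in each layer. Independently for each layer $i$ and each $j\in\mathbb Z_T$, choose a uniformly random bijection from the layer $i$ swaps of inner class $j$ to those of outer class $j+i$. A matched pair $(\alpha,\beta)$, with $\alpha$ inner, is a \emph{link}. Every swap is in exactly one link, and there are $T^2K$ links.

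For a link $(\alpha,\beta)$ of layer $i$, pick a girl $g$ of $\alpha$ and a boy $b$ of $\beta$. Insert each of them into the other's list, between the partners of levels $i-1$ and $i$. No pair $bg$ is picked twice, because the classes of $b$ and $g$ determine $i$, and $b$ has only one swap in layer $i$.

\item \textbf{Dummies.} The blocks use $4TK\le n-2T$ boys and equally many girls. The remaining agents form dummy couples, whose members rank each other first. Reserve two couples for each layer. For each inner swap of layer $i$, insert the two dummy girls of layer $i$ into the list of one of its boys. For each outer swap of layer $i$, insert the two dummy boys into the list of one of its girls. These insertions are also made between the partners of levels $i-1$ and $i$.

\item \textbf{Completion.} Append all missing names to the end of each list in any order, and use the egalitarian weights.
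\end{enumerate}

Say that a swap \emph{directly precedes} each swap of the next layer with which it shares a boy, and that $\alpha$ directly precedes $\beta$ for each link $(\alpha,\beta)$. These relations are acyclic. A set $X$ of swaps is \emph{consistent} if it is downward closed under the relations of the first kind, and \emph{closed} if it is downward closed under both kinds. For consistent $X$, let $M_X$ be the matching obtained from the level $0$ pairs and the dummy couples by performing the swaps of $X$ layer by layer. We say that $X$ \emph{cuts} the link $(\alpha,\beta)$ if $\alpha\in X$ and $\beta\notin X$.

\begin{lemma}\label{lem:realize}
The map $X\mapsto M_X$ is a lattice isomorphism from the closed sets of swaps to the stable matchings. The loss of $M_X$ is the number of links cut by $X$.
\end{lemma}

\begin{proof}
Let $X$ be consistent. An agent of a block has level at least $i\geq 1$ in $M_X$ if and only if his or her swap of layer $i$ belongs to $X$. For a boy this is immediate. For a girl $y$, it holds because her swaps of layers $i$ and $i+1$ share the boy $y+\sigma_i$.

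A pair containing a dummy cannot block $M_X$. Nor can a pair in which one member was appended to the other's list in step 4. A pair of level $i$ blocks only if the boy has level above $i$ and the girl has level below $i$. This is impossible for $i=0$, and also for $i\ge1$, since the two then have the same swap of layer $i$. Finally, the pair picked for a link $(\alpha,\beta)$ blocks exactly when $\beta\in X$ and $\alpha\notin X$. So $M_X$ is stable if and only if $X$ is closed.

The empty set gives every boy his first choice, and the set of all swaps gives every girl hers. These sets therefore yield $M_0$ and $M_z$. Adding the swaps one at a time in a topological order gives a chain of stable matchings from $M_0$ to $M_z$. Consecutive members differ on just two boys, so no matching lies strictly between them, and the chain is maximal. By (R3), the rotations are precisely the swaps. A swap of layer $i$ can be eliminated only when its boys have level $i-1$. Hence, by (R1), every stable matching equals $M_X$ for a consistent $X$. A boy's level counts his swaps in $X$, so the map is injective and takes union and intersection to join and meet.

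In an inner swap, the ranks that the two boys give their partners change by $+1$ and $+3$, and those of the two girls by $-1$ and $-2$. The total is $+1$. In an outer swap the changes are $+1,+2,-1,-3$, with total $-1$. So the rank sum of $M_X$ exceeds that of $M_0$ by the number of inner swaps in $X$ minus the number of outer swaps in $X$. For closed $X$ this is the number of links cut. In particular, $M_0$ is optimal.
\end{proof}

Form a network on the swaps, with an infinite capacity arc from each swap to each of its direct predecessors, and a unit capacity arc from $\alpha$ to $\beta$ for each link $(\alpha,\beta)$. The sets with finite cut capacity are the closed sets, and the capacity is the number of links cut. We also view each link as an edge between two blocks, which makes the blocks the vertices of a bipartite multigraph. For a set $U$ of swaps, let $H_U$ be the subgraph formed by the links whose swaps are reachable from $U$ in the network.

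\begin{lemma}\label{lem:sparse}
The links can be chosen so that, for every set $U$ of $r$ inner swaps, $H_U$ becomes a forest after at most $3r$ edges are deleted.
\end{lemma}

\begin{proof}
Fix $U$ and search the network from it, revealing the link of a swap only when the search reaches that swap. The two swaps of a link have at most four direct predecessors in the previous layer. So at most $r(1+4+\dots+4^{T-1})$ links are revealed.

Call a block \emph{touched} if it contains a member of $U$ or a swap of a revealed link. Every reached swap lies in a touched block, so each revealed link touches at most one new block. Thus the numbers of revealed links and of touched blocks are both at most $m=r4^T$. Call a link a \emph{collision} if its newly revealed swap lies in a block that was already touched. The other links form a forest.

Given the history of the search, the newly revealed swap is uniform among at least $K-m\ge K/2$ candidates, of which at most $m2^{T-1}$ lie in touched blocks. A collision therefore has conditional probability at most $r8^T/K$. Using $\binom ab\le(3a/b)^b$, the probability of at least $3r$ collisions is at most
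\[ \binom m{3r}\Bigl(\frac{r8^T}K\Bigr)^{3r}\le\Bigl(\frac{r32^T}K\Bigr)^{3r}. \]
There are at most $(3T^2K/r)^r$ choices of $U$. By \eqref{eq:K}, the probability that some $U$ has at least $3r$ collisions is at most
\[ \bigl(3T^2\,2^{15T}r^2/K^2\bigr)^r\le\bigl(3T^2\,8^{-T}\bigr)^r<1.\qedhere \]
\end{proof}

Fix links as in Lemma~\ref{lem:sparse}.

\begin{lemma}\label{lem:five}
For every set $U$ of at most $r$ inner swaps and every set $U'$ of at most $r$ outer swaps, some closed set separates $U$ from $U'$ and cuts at most $5r$ links.
\end{lemma}

\begin{proof}
We may enlarge $U$ to size $r$. By the max-flow min-cut theorem, it suffices to show that the maximum flow value $\phi$ from $U$ to $U'$ is at most $5r$. It is finite, because the set of all inner swaps is closed. An integral maximum flow gives $\phi$ simple paths from $U$ to $U'$, no two of which share a unit arc. Let $H\subseteq H_U$ be formed by the links that these paths traverse in either direction.

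A simple path uses each link at most once. Its links therefore form a trail in $H$ from an inner block that meets $U$ to an outer block that meets $U'$. It follows that every block of $H$ that meets neither $U$ nor $U'$ has degree at least $2$.

The first and the last link of each path are traversed along their unit arcs. So the first links of the $\phi$ paths are distinct, as are the last links. Hence the blocks meeting $U$ have total degree at least $\phi$, and so do the blocks meeting $U'$. Summing the degrees,
\[ 2|E(H)|\ge2\phi+2\bigl(|V(H)|-2r\bigr). \]
Lemma~\ref{lem:sparse} gives $|E(H)|\le|V(H)|+3r$, and therefore $\phi\le5r$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all integers $r\ge1$ and $n\ge2^{12}r$, there is an instance with $n$ boys, $n$ girls and egalitarian weights that has a stable matching $M$ with the following properties: $M$ is $(r,5r)$-extendable, $M\in\Lc_{5r}$, and
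\[ \ell(M)\ge\frac n{192}\log\frac nr . \]
\end{theorem}

\begin{proof}
Let $S$ be the set of all inner swaps and let $M=M_S$. The set $S$ cuts every link. By Lemma~\ref{lem:realize} and \eqref{eq:K}, $\ell(M)=T^2K\ge Tn/8$. Also $T\ge\frac1{24}\log(n/r)$, which gives the bound.

An inner boy has the same partner in $M_X$ as in $M$ if $X$ contains his swap of layer $T$. An outer boy does so if $X$ omits his swap of layer $1$, and a dummy always does. So Lemmas~\ref{lem:realize} and~\ref{lem:five} show that $M$ is $(r,5r)$-extendable. They also provide, for all $u\in S$ and $v\notin S$, a closed set $X_{uv}$ of loss at most $5r$ that separates $u$ from $v$. As $S=\bigcup_u\bigcap_vX_{uv}$, we get $M\in\Lc_{5r}$.
\end{proof}

With $r=1$ and $\eps=5$, this shows that Theorem~\ref{thm:main} is tight up to a constant factor. With $\eps=5r$, it shows the same for Theorem~\ref{thm:rmatch} whenever $2\le r\le n/2^{12}$. For larger $r$, the factor in Theorem~\ref{thm:rmatch} is already a constant. The hypothesis $r\ge2$ cannot be dropped: every pair of the matching $M$ above lies in $M_0$ or $M_z$, both of which are optimal, so $M$ is $(1,0)$-extendable.

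\subsection{A further application: two objectives with a tolerance}

The bi-objective problem of \cite{MV18} has two weight functions $w^{(1)}$ and $w^{(2)}$, and maximizes the second over the exact optima of the first. With $\Pi_\eps$ we can compete against all near-optima of the first.

\begin{proposition}\label{prop:bi}
Given rational $w^{(1)}$, $w^{(2)}$ and $\eps\ge0$, a combinatorial polynomial time algorithm finds a stable matching $M$ that is $8n\log(4n)\,\eps$-optimal for $w^{(1)}$ and satisfies $w^{(2)}(M)\ge w^{(2)}(M')$ for every stable matching $M'$ that is $\eps$-optimal for $w^{(1)}$.
\end{proposition}

\begin{proof}
Compute $\Pi_\eps$ for $w^{(1)}$, and give the DAG $G$ of Section~\ref{sec:rot} the edge weights arising from $w^{(2)}$. Contract each $\eps$-meta-rotation, delete the loops, and add an edge of weight zero for every strict relation of $\Pi_\eps$. The ideals of the resulting DAG correspond to the matchings of $\Lc_\eps$, and their cut weights are unchanged. The maximum weight ideal cut algorithm of \cite{MV18} therefore returns a matching that maximizes $w^{(2)}$ over $\Lc_\eps$. This sublattice contains every $M'$ in the statement, and Theorem~\ref{thm:main} bounds the loss for $w^{(1)}$.
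\end{proof}

\end{document}
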